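# On Epistemic Properties in Discrete-Event Systems: A Short Proof of the Verification Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we revisit the verification of epistemic properties of a deterministic finite automaton watched by two observers. The low-level observer evaluates a predicate on its current-state estimate, and the high-level observer tries to infer the result. Cui, Ma, Li and Yin proved that eight patterns of such properties can be read off a structure called the double-estimator. We give a self-contained proof of their theorem that consists of one identity on observation mappings and one change of variable. The proof treats all patterns at once. We also express their twin-estimator and state-pair-estimator in terms of the double-estimator. Their two single-exponential tests, one for four patterns and one for two patterns with distinguishability predicates, then follow from the general test. Finally, we show that a deterministic estimator of the high-level knowledge can require doubly exponentially many states.

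## 1 Introduction

### 1.1 Backgrounds and Motivations

When a discrete-event system (DES) is watched by two agents with different sensors, one agent may reason about what the other knows. Cui, Ma, Li and Yin [1] formalized requirements of this kind as *epistemic properties*. Examples are high-order opacity, epistemic diagnosability and high-order detectability.

Their main result [1, Theorem 1] characterizes eight patterns of epistemic properties by the states of the *double-estimator*. Its proof uses one induction for each observer, reduces the eight patterns to two, and proves the four remaining implications indirectly. Two faster tests for special patterns [1, Theorems 2 and 3] are proved separately, by a third induction and four more implications. These arguments are elementary, and our purpose is to show that most of them can be dispensed with.

### 1.2 Our Contributions

We keep the model and the estimators of [1].

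- First, we prove [1, Theorem 1] for arbitrary observation mappings and arbitrary predicates on the state estimate. One identity (Lemma 1) evaluates the estimators of both levels. We regard the verdicts "yes", "no" and "unknown" as sets of truth values. The theorem is then the definition of an epistemic property after a change of variable, with no separate argument for any pattern or direction.
- Then we show that the states of the twin-estimator and of the state-pair-estimator are given by explicit formulas in the states of the double-estimator. Thus [1, Theorems 2 and 3] become consequences of the main theorem.
- Finally, we give plants with $6n+4$ states for which every deterministic estimator of the high-level verdict has at least $2^{2^n}$ states. This is not used in the preceding proofs.

The extension to delayed information [1, Theorem 4] concerns a different property and is not treated here.

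### 1.3 Related Works

**Analysis of Partially-Observed DES.** State estimators go back to the subset construction of Rabin and Scott [2]. Lemma 1 is the classical reason why that construction works, written in the notation of algebraic automata theory [3], and we claim no novelty for it. The tests in Theorem 1 have the form of the observer tests for current-state opacity [4] and critical observability [5]. The twin construction comes from fault diagnosis [6] and was applied to critical observability in [7].

**Epistemic Logic.** Representing nested knowledge by iterated subset constructions is a standard idea in model checking under perfect recall [8, 9]. So is describing an agent's information by the set of values it considers possible.

**High-Order Observers.** Besides [1], the closest works are [10] and [11]. The double-observer theorem of [10] treats one pattern, by two contrapositions, and takes the correctness of observers as known. Zhang, Han, Giua and Seatzu [11] define an order-2 observer, which is essentially the double-estimator, and test general predicates on its states. Their test rests on [11, Lemma 5.1], recalled in [12, Theorem 3.3], which has the content of our Proposition 1. That lemma is stated without proof in the versions we consulted. To obtain [1, Theorem 1] along this route, one must prove the lemma and translate the eight patterns. Our argument includes both steps, needs no concurrent composition, and assumes no result from the literature.

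### 1.4 Organization

Section 2 fixes notation and proves the identity. Section 3 illustrates the idea, and Section 4 recalls epistemic properties. Section 5 proves the main theorem and states its two consequences, whose proofs are in the Appendix. Section 6 gives the lower bound, and Section 7 concludes.

## 2 Preliminaries

The plant is a deterministic finite automaton (DFA) $G=(X,\Sigma,\delta,x_0)$ with partial transition function $\delta$ and generated language $\mathcal L(G)$. We write $\delta(s)$ for $\delta(x_0,s)$, and likewise in other automata. We do not assume that $G$ is live.

For a set $S$ of states and a language $W\subseteq\Sigma^*$, let
$$
S\cdot W=\{\delta(x,w): x\in S,\ w\in W,\ \delta(x,w)\text{ is defined}\}.
$$
We use this notation in any DFA over $\Sigma$, and we omit braces around singletons. Repeated products are evaluated from left to right.

An *observation mapping* is a map $\mathcal H:\Sigma\to\Delta\cup\{\epsilon\}$, extended to strings event by event. For $\alpha\in\Delta^*$, let
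$$
[\alpha]=\{w\in\Sigma^*:\mathcal H(w)=\alpha\}.
$$
The *current-state estimate* is $\hat X(\alpha)=x_0\cdot[\alpha]$.

**Lemma 1.** In any DFA over $\Sigma$, for any set $S$ of states and any $\alpha,\beta\in\Delta^*$,
$$
(S\cdot[\alpha])\cdot[\beta]=S\cdot[\alpha\beta].
$$

*Proof.* The left side consists of the states reached from $S$ by strings $vw$ with $v\in[\alpha]$ and $w\in[\beta]$. All these strings lie in $[\alpha\beta]$. Every string in $[\alpha\beta]$ has this form: each event emits at most one symbol, so the string can be cut after exactly $|\alpha|$ symbols have been emitted. ∎

## 3 Motivating Example

Consider the plant $0\xrightarrow{a}1\xrightarrow{b}2$, with initial state $0$ and a self-loop $e$ at state $2$. The low-level observer sees $b$ and $e$, and asks whether its estimate is a singleton. The high-level observer sees $a$ and $e$.

| High-level observation | Possible strings | Low-level estimates | Low-level answers | Verdict |
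|---|---|---|---|---|
| $\epsilon$ | $\epsilon$ | $\{0,1\}$ | $\{\mathtt F\}$ | no |
| $a$ | $a,\ ab$ | $\{0,1\},\ \{2\}$ | $\{\mathtt T,\mathtt F\}$ | unknown |
| $ae^k,\ k\ge1$ | $abe^k$ | $\{2\}$ | $\{\mathtt T\}$ | yes |

The verdict is only a name for the set of answers. This one set records both what the high-level observer concludes and which low-level answers actually occur with that conclusion. An epistemic property refers to nothing else.

## 4 General Definition of Epistemic Properties

The notions in this section are those of [1].

### 4.1 Knowledge of the Low-Level Observer

The low-level and high-level observers have observation mappings $\mathcal H_o$ and $\mathcal H_a$, with output alphabets $\Delta_o$ and $\Delta_a$. No relation between the two mappings is assumed. Their sets of observable events are $\Sigma_o$ and $\Sigma_a$, and subscripts on $[\cdot]$ and $\hat X$ indicate the mapping used.

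An *information-state-based knowledge* is any predicate $\mathtt{Kw}_o:2^X\to\{\mathtt T,\mathtt F\}$. We denote its value after $s\in\mathcal L(G)$ by
$$
k(s)=\mathtt{Kw}_o\big(\hat X_o(\mathcal H_o(s))\big).
$$
A special case is *distinguishability* with respect to $T_{\rm spec}\subseteq X\times X$. It is defined by $\mathtt{Dis}_o(y)=\mathtt T$ iff $(y\times y)\cap T_{\rm spec}=\emptyset$.

### 4.2 Knowledge of the High-Level Observer

On observing $\alpha\in\mathcal H_a(\mathcal L(G))$, the high-level observer considers all $s\in\mathcal L(G)\cap[\alpha]_a$. Its verdict $\widehat{\mathtt{Kw}}_{ao}(\alpha)$ is $\mathtt Y$ if $k(s)=\mathtt T$ for all of them, $\mathtt N$ if $k(s)=\mathtt F$ for all of them, and $\mathtt U$ otherwise. We identify
$$
\mathtt Y=\{\mathtt T\},\qquad \mathtt N=\{\mathtt F\},\qquad \mathtt U=\{\mathtt T,\mathtt F\}.
$$
Since at least one such $s$ exists, the definition becomes
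$$
\widehat{\mathtt{Kw}}_{ao}(\alpha)=\{k(s):s\in\mathcal L(G)\cap[\alpha]_a\}.\tag{1}
$$

**Definition 1 (Epistemic Properties).** Let $\mathbb Q\in\{\forall,\exists\}$, $\mathbb K_o\in\{\mathtt T,\mathtt F\}$ and $\mathbb K_{ao}\in\{\mathtt Y,\mathtt N,\mathtt U\}$. We write $G\models\langle\mathbb Q,\mathtt{Kw}_o,\mathbb K_o,\mathbb K_{ao}\rangle$ if
$$
(\mathbb Q\,s\in\mathcal L(G):k(s)=\mathbb K_o)\ \big[\widehat{\mathtt{Kw}}_{ao}(\mathcal H_a(s))=\mathbb K_{ao}\big].\tag{2}
$$

## 5 Verification of Epistemic Properties

The automata below are those of [1], written in the notation of Section 2. As there, their state sets consist of the reachable states.

### 5.1 General Algorithm by Double-Estimators

**Definition 2 (Knowledge Recognizer).** The DFA $T_o=(Q,\Sigma,f,q_0)$ has states in $X\times2^X$ and initial state $q_0=(x_0,\,x_0\cdot[\epsilon]_o)$. The transition $f((x,y),\sigma)$ is defined iff $\delta(x,\sigma)$ is, and then
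$$
f((x,y),\sigma)=
\begin{cases}
(\delta(x,\sigma),\ y\cdot[\mathcal H_o(\sigma)]_o)&\text{if }\sigma\in\Sigma_o,\\
(\delta(x,\sigma),\ y)&\text{otherwise.}
\end{cases}
$$

In particular, $\mathcal L(T_o)=\mathcal L(G)$. We label each state by $c(x,y)=\mathtt{Kw}_o(y)$, and put $c(S)=\{c(q):q\in S\}$ for $S\subseteq Q$. The sets of states labeled $\mathtt T$ and $\mathtt F$ are denoted by $Q_{\mathtt T}$ and $Q_{\mathtt F}$.

**Definition 3 (Double-Estimator).** The DFA $Obs_D(G)=(Q_D,\Delta_a,f_D,q_{0,D})$ has nonempty subsets of $Q$ as states, with
$$
q_{0,D}=q_0\cdot[\epsilon]_a,\qquad f_D(q_D,d)=q_D\cdot[d]_a .
$$
The products are taken in $T_o$, and a transition is defined iff its value is nonempty.

**Proposition 1.** For every $s\in\mathcal L(G)$,
$$
f(s)=\big(\delta(s),\hat X_o(\mathcal H_o(s))\big).\tag{3}
$$
Moreover, $f_D(\alpha)$ is defined iff $\alpha\in\mathcal H_a(\mathcal L(G))$, and then
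$$
f_D(\alpha)=\{f(s):s\in\mathcal L(G)\cap[\alpha]_a\}.\tag{4}
$$

*Proof.* In both definitions, the set stored after the observation $d_1\cdots d_m$ is $z\cdot[\epsilon]\cdot[d_1]\cdots[d_m]$, where $z$ is the initial state of the observed automaton. By repeated use of Lemma 1, this set is $z\cdot[d_1\cdots d_m]$. For $G$ and $\mathcal H_o$ this gives (3), and for $T_o$ and $\mathcal H_a$ it gives (4). An empty set stays empty under further products, so $f_D(\alpha)$ is defined iff the right side of (4) is nonempty. ∎

Call $q_D\in Q_D$ *mixed* if it meets both $Q_{\mathtt T}$ and $Q_{\mathtt F}$.

**Theorem 1.** For any DFA $G$, any observation mappings $\mathcal H_o,\mathcal H_a$ and any information-state-based knowledge $\mathtt{Kw}_o$, we have $G\models\langle\mathbb Q,\mathtt{Kw}_o,\mathbb K_o,\mathbb K_{ao}\rangle$ iff
$$
(\mathbb Q\,q_D\in Q_D:\mathbb K_o\in c(q_D))\ \big[c(q_D)=\mathbb K_{ao}\big].\tag{5}
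$$
In particular, the eight statements of [1, Theorem 1] hold:

| Item in [1] | $(\mathbb Q,\mathbb K_o,\mathbb K_{ao})$ | Holds iff |
|---|---|---|
| 1 | $(\forall,\mathtt T,\mathtt U)$ | no $q_D$ is contained in $Q_{\mathtt T}$ |
| 2 | $(\forall,\mathtt F,\mathtt U)$ | no $q_D$ is contained in $Q_{\mathtt F}$ |
| 3 | $(\exists,\mathtt T,\mathtt Y)$ | some $q_D$ is contained in $Q_{\mathtt T}$ |
| 4 | $(\exists,\mathtt F,\mathtt N)$ | some $q_D$ is contained in $Q_{\mathtt F}$ |
| 5, 6 | $(\forall,\mathtt T,\mathtt Y)$, $(\forall,\mathtt F,\mathtt N)$ | no $q_D$ is mixed |
| 7, 8 | $(\exists,\mathtt T,\mathtt U)$, $(\exists,\mathtt F,\mathtt U)$ | some $q_D$ is mixed |

*Proof.* Substitute $q=f(s)$ and $q_D=f_D(\mathcal H_a(s))$ in (2). By (3), $k(s)=c(q)$. Hence, by (1) and (4), $\widehat{\mathtt{Kw}}_{ao}(\mathcal H_a(s))=c(q_D)$. Also by (4), as $s$ ranges over $\mathcal L(G)$, the pair $(q,q_D)$ ranges over exactly the pairs with $q\in q_D\in Q_D$. Thus (2) reads
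$$
(\mathbb Q\,(q,q_D): q\in q_D\in Q_D,\ c(q)=\mathbb K_o)\ \big[c(q_D)=\mathbb K_{ao}\big].
$$
The bracket does not involve $q$, so this is (5).

The table spells out (5). The label $c(q_D)$ is $\mathtt Y$, $\mathtt N$ or $\mathtt U$ according as $q_D$ is contained in $Q_{\mathtt T}$, contained in $Q_{\mathtt F}$, or mixed. Exactly two labels contain $\mathbb K_o$, and in each row $\mathbb K_{ao}$ is one of them. The quantifier $\exists$ asks that this label occur, and $\forall$ asks that the other one not occur. ∎

With $n=|X|$, we have $|Q|\le n2^n$ and $|Q_D|\le2^{n2^n}$. Each transition is computed by a graph search in $G$ or $T_o$. The test therefore takes time doubly exponential in $n$ and polynomial in the alphabet sizes, plus at most $2^n$ evaluations of $\mathtt{Kw}_o$.

**Example 1.** For the plant of Section 3, the states of $T_o$ are $q_0=(0,\{0,1\})$, $q_1=(1,\{0,1\})$ and $q_2=(2,\{2\})$. The states of $Obs_D(G)$ are $\{q_0\}$, $\{q_1,q_2\}$ and $\{q_2\}$, with labels $\mathtt N$, $\mathtt U$ and $\mathtt Y$. So the four existential properties in the table hold, and the four universal ones fail.

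### 5.2 Twin-Estimators

A state of the double-estimator is mixed iff two of its elements have different labels. Items 5–8 therefore depend only on which pairs of states of $T_o$ occur together.

**Definition 4 (Twin-Estimator).** The DFA $V=(Q_V,\Sigma_V,f_V,(q_0,q_0))$ has states in $Q\times Q$. Its events are

- the pairs $(\sigma_1,\sigma_2)\in\Sigma_a\times\Sigma_a$ with $\mathcal H_a(\sigma_1)=\mathcal H_a(\sigma_2)$; and
- the pairs $(\sigma,\epsilon)$ and $(\epsilon,\sigma)$ with $\sigma\in\Sigma\setminus\Sigma_a$.

A transition applies $f$ to each component, and is defined iff both results are.

**Theorem 2.** In the setting of Theorem 1,
$$
Q_V=\bigcup_{q_D\in Q_D}q_D\times q_D .\tag{6}
$$
Consequently, as stated in [1, Theorem 2]:

1. each of the properties in items 5 and 6 holds iff the two components of every state of $V$ have the same label;
2. each of the properties in items 7 and 8 holds iff $Q_V$ meets $Q_{\mathtt T}\times Q_{\mathtt F}$.

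*Proof.* See the Appendix.

The automaton $V$ has at most $n^24^n$ states and is built without constructing $Obs_D(G)$.

**Example 2.** In Example 1, $Q_V=\{(q_0,q_0)\}\cup\{q_1,q_2\}^2$. The pair $(q_2,q_1)$ reveals the mixed state.

### 5.3 State-Pair-Estimators

Now let $\mathtt{Kw}_o=\mathtt{Dis}_o$. For a triple in $X\times X^2$ and a string $w\in\Sigma^*$, define the set of triples
$$
(x,(x_1,x_2))*w=(x\cdot w)\times\big((x_1\cdot[\mathcal H_o(w)]_o)\times(x_2\cdot[\mathcal H_o(w)]_o)\big).
$$
We extend $*$ to sets of triples and to languages by taking unions.

**Definition 5 (State-Pair-Estimator).** The DFA $Obs_P(G)=(Q_P,\Delta_a,f_P,q_{0,P})$ has nonempty subsets of $X\times X^2$ as states, with
$$
q_{0,P}=(x_0,(x_0,x_0))*[\epsilon]_a,\qquad f_P(q_P,d)=q_P*[d]_a .
$$
A transition is defined iff its value is nonempty.

Let $Q_P^{\mathtt Y}$ be the set of states of $Obs_P(G)$ that are disjoint from $X\times T_{\rm spec}$. For $S\subseteq Q$, put
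$$
\pi(S)=\bigcup_{(x,y)\in S}\{x\}\times y^2 .
$$

**Theorem 3.** In the setting of Theorem 1,
$$
Q_P=\{\pi(q_D):q_D\in Q_D\}.\tag{7}
$$
Consequently, as stated in [1, Theorem 3]:

1. $G\models\langle\forall,\mathtt{Dis}_o,\mathtt T,\mathtt U\rangle$ iff $Q_P^{\mathtt Y}=\emptyset$;
2. $G\models\langle\exists,\mathtt{Dis}_o,\mathtt T,\mathtt Y\rangle$ iff $Q_P^{\mathtt Y}\ne\emptyset$.

*Proof.* See the Appendix.

The automaton $Obs_P(G)$ has at most $2^{n^3}$ states, and it too is built without constructing $Obs_D(G)$.

**Example 3.** The predicate of Section 3 is $\mathtt{Dis}_o$ for $T_{\rm spec}=\{(x,x'):x\ne x'\}$. The state $\pi(\{q_2\})=\{(2,(2,2))\}$ lies in $Q_P^{\mathtt Y}$. Hence high-order opacity, which is item 1, fails.

## 6 Size of Deterministic Estimators

The proof of Theorem 1 applies the subset construction twice. We show that no deterministic estimator of single-exponential size can compute the verdict in general. The argument tests whether a word occurs in a list, a classical device for doubly exponential lower bounds; compare [13].

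**Theorem 4.** For every $n\ge1$, there are a live plant $G_n$ with $6n+4$ states and six events, natural projections with $\Sigma_a\subset\Sigma_o$, and a distinguishability predicate with the following property. If a DFA reads every $\alpha\in\mathcal H_a(\mathcal L(G_n))$, and the state it reaches determines $\widehat{\mathtt{Kw}}_{ao}(\alpha)$, then it has at least $2^{2^n}$ states.

*Proof.* Let $\Sigma_a=\{0,1,\#,\diamond\}$, $\Sigma_o=\Sigma_a\cup\{m\}$ and $\Sigma=\Sigma_o\cup\{u\}$. Below, $1\le j\le n$ and $b\in\{0,1\}$. The states are $p$ (initial), $z$, $r_0,\dots,r_{n+1}$, and all $t_j$, $a_{j,b}$ and $e_{j,b}$. The transitions are
$$
p\xrightarrow{\diamond}z,\qquad p\xrightarrow{m}r_0\xrightarrow{\#}r_1,\qquad r_j\xrightarrow{0,1}r_{j+1},
$$
$$
r_j\xrightarrow{u}t_j\xrightarrow{b}a_{j,b}\xrightarrow{\diamond}e_{j,b},\qquad e_{j,b}\xrightarrow{0,1}e_{j-1,b}\ \ (j\ge2),\qquad e_{1,b}\xrightarrow{1-b}z .
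$$
In addition, $p$ and each $a_{j,b}$ have self-loops on $0,1,\#$, while $r_{n+1}$ and $z$ have self-loops on all of $\Sigma_a$. Take $T_{\rm spec}=\{(z,z)\}$, so that $k(s)=\mathtt T$ iff the low-level estimate omits $z$.

For each $B=\{w_1,\dots,w_l\}\subseteq\{0,1\}^n$, fix an ordering and put $\alpha_B=\#w_1\cdots\#w_l$. Let $w\in\{0,1\}^n$, and consider the strings of $G_n$ with high-level observation $\alpha_B\diamond w$. Exactly one of them contains no $m$. It ends in $z$, so it gives the answer $\mathtt F$.

Each of the others contains a single $m$, placed just before some block $\#w_i$. For every $i$ there is such a string without $u$, and it ends in $r_{n+1}$. Any other string with the same low-level observation contains a single $u$, placed just before the $j$th bit of $w_i$ for some $j$. This string is feasible iff the $j$th bits of $w_i$ and $w$ differ, and then it ends in $z$. So the answer is $\mathtt T$ iff $w_i=w$.

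It follows that $\widehat{\mathtt{Kw}}_{ao}(\alpha_B\diamond w)$ is $\mathtt U$ if $w\in B$, and $\mathtt N$ otherwise. The state reached by $\alpha_B$ therefore determines $B$, and there are $2^{2^n}$ sets $B$. ∎

Theorem 4 bounds deterministic estimators, and says nothing about arbitrary decision algorithms. It also bears on [11, Theorem 5.6]. In the version we consulted, that theorem asserts that for $\Sigma_a\subseteq\Sigma_o$ the order-2 observer has as many reachable states as the ordinary observer for $\Sigma_a$. For $G_n$ the latter has at most $2^{6n+4}$ states, so the assertion fails when $n\ge6$.

## 7 Conclusion

We proved the double-estimator theorem of [1] from one identity on observation mappings and one change of variable. The twin-estimator lists the pairs that occur together in a state of the double-estimator, and the state-pair-estimator is the image of the double-estimator under $\pi$. Their tests are thus consequences of the general test. A natural next question is which other predicates admit images of single-exponential size.

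## 8 Appendix

**Proof of Theorem 2.** A pair of strings $(s,t)$ is a componentwise concatenation of events of $\Sigma_V$ iff $\mathcal H_a(s)=\mathcal H_a(t)$. Indeed, the two components of each event have equal observations. Conversely, if $s$ and $t$ have equal observations, pair their observable events in order and pair each remaining event with $\epsilon$. Hence
$$
Q_V=\{(f(s),f(t)):s,t\in\mathcal L(G),\ \mathcal H_a(s)=\mathcal H_a(t)\},
$$
which is (6) by (4).

By (6), $Q_V$ is symmetric, and it meets $Q_{\mathtt T}\times Q_{\mathtt F}$ iff some $q_D$ is mixed. Now apply items 5–8 of Theorem 1. ∎

**Proof of Theorem 3.** Let $q=f(s)=(x,y)$ and $w\in\Sigma^*$. By (3) and Lemma 1, $y\cdot[\mathcal H_o(w)]_o=\hat X_o(\mathcal H_o(sw))$. The last two entries of a triple in $\pi(q)$ range over $y$ independently. Therefore, by (3),
$$
\pi(q)*w=(x\cdot w)\times\hat X_o(\mathcal H_o(sw))^2=\pi(q\cdot w),
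$$
where all three sets are empty if $sw\notin\mathcal L(G)$. Likewise,
$$
(x_0,(x_0,x_0))*w=(x_0\cdot w)\times\hat X_o(\mathcal H_o(w))^2=\pi(q_0\cdot w).
$$
Taking unions gives
$$
q_{0,P}=\pi(q_{0,D}),\qquad \pi(q_D)*[d]_a=\pi(q_D\cdot[d]_a).
$$
Every $(x,y)\in Q$ has $x\in y$, so $\pi(S)$ is empty iff $S$ is. Thus $\pi$ preserves the initial state, the transitions and their domains, which proves (7).

By the definition of $\mathtt{Dis}_o$, the set $\pi(q_D)$ is disjoint from $X\times T_{\rm spec}$ iff $q_D\subseteq Q_{\mathtt T}$. Now apply items 1 and 3 of Theorem 1. ∎
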